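\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\nul}{\operatorname{null}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf A sixth-root semi-convergence rate for the EPSS iteration\\
with a split constraint block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.2cm}

\noindent\rule{\textwidth}{0.02in}\\
{\bf Abstract.}
In (M. Masoudi, D.K. Salkuyeh, Semi-convergence of the EPSS method for singular
generalized saddle point problems, arXiv:1911.10757) the constraint block may be
split arbitrarily as $B=B_P+B_S$, but every method listed there has $B_P=0$ or
$B_S=0$. We ask whether a true splitting can be faster, and show that it can. We
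take $B_S=\theta B$ and leave the diagonal blocks unsplit. Suppose that the
$(1,1)$-block is Hermitian positive definite and the $(2,2)$-block is zero, and
let $\kappa$ bound the effective condition number of the scaled matrix $BB^*$.
With $\theta$ slightly larger than $1$ and explicit shifts, the worst-case
semi-convergence factor of the stationary iteration is
$1-\Theta(\kappa^{-1/6})$. The accelerated HSS method ($\theta=1$) attains at
best $1-O(\kappa^{-1/4})$, and the generalized shift-splitting method
($\theta=0$) at best $1-O(\kappa^{-1/2})$. Our exponent and leading constant are
optimal over all complex $\theta$ and both shift parameters. The sixth-root rate
persists for a non-Hermitian positive definite $(1,1)$-block and a positive
semidefinite $(2,2)$-block $C$ with $\nul(C+C^*)\subseteq\nul(C)$.\\[-2mm]

\noindent\rule{\textwidth}{0.02in}

\section{Introduction}

This article concerns consistent linear systems
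\begin{equation}\label{saddle}
\cA u=\begin{bmatrix}A&B^*\\-B&C\end{bmatrix}u=b,
\end{equation}
in which $A\in\mathbb{C}^{n\times n}$ is positive definite,
$C\in\mathbb{C}^{m\times m}$ is positive semidefinite and
$B\in\mathbb{C}^{m\times n}$ with $m\le n$. The matrix $B$ may be rank
deficient, so $\cA$ may be singular. Enclosed flows, mixed formulations of
Neumann problems and electric networks lead to such systems (see \cite{BGL}).

The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng
\cite{BGN} was applied to \eqref{saddle} by Benzi and Golub \cite{BenziGolub},
and Bai \cite{Bai10} analyzed it for singular systems. Related schemes are the
positive-definite and skew-Hermitian splitting (PSS) method \cite{BGLY}, its
deteriorated version DPSS \cite{PNB}, and the shift-splitting (SS) and
generalized shift-splitting (GSS) methods \cite{CDN,ChenMa}. Masoudi and
Salkuyeh \cite{MS1} placed all of these in one family, the extended PSS (EPSS)
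method, and gave conditions for its semi-convergence in \cite{MS2}. They later
studied convergence for splittings into two positive semidefinite matrices
\cite{MS3}.

Optimal rates are known mainly for Hermitian $A$ and $C=0$. Let the shifts be
$\alpha A$ and $\beta Q_2$, and let $\kappa$ be the ratio of the extreme nonzero
eigenvalues of $Q_2^{-1}BA^{-1}B^*$. For $\alpha=\beta$, Bai, Golub and Pan
\cite{BGP} found the optimal factor $(\kappa^{1/2}-1)/(\kappa^{1/2}+1)$. With
two free parameters, the accelerated HSS (AHSS) method of Bai and Golub
\cite{BaiGolub} has the optimal factor
\begin{equation}\label{ahss}
\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}.
\end{equation}
See \cite{Bai09} for other shifts and \cite{ChaoZhang} for singular problems.
For the Poisson equation in div-grad form with mesh size $h$, Benzi, Gander and
Golub \cite{BGG} obtained the corresponding optimized HSS rate $1-O(h^{1/2})$.

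What distinguishes EPSS from its predecessors is that it splits the constraint
block, $B=B_P+B_S$, between the two half-steps. Yet each special case in
\cite{MS2}, including the SEPSS method proposed there, puts all of $B$ in one
half-step. \emph{Can a true splitting of $B$ make the iteration faster, and by
how much?}

We show that it pays to put slightly \emph{more} than $B$ in the skew-Hermitian
part and to subtract the excess from the other part. We keep $A$ and $C$ unsplit
and prove three results.
\begin{enumerate}
\item If $C=0$ and $\operatorname{rank}B\ge2$, the splittings of $B$ that are
semi-convergent for all shift matrices are exactly $B_S=\theta B$ with
$\theta\in\mathbb{C}\setminus(0,1)$ (Theorem \ref{th:class}).
\item For Hermitian $A$ and $C=0$, we determine the best worst-case factor over
$\alpha$, $\beta$ and $\theta$ asymptotically, with explicit two-sided bounds
(Theorem \ref{th:main}). In the setting of \eqref{ahss} it is
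$1-(2(32/27)^{1/6}+o(1))\kappa^{-1/6}$.
\item The same order is attained for non-Hermitian $A$ and for every $C$ with
$\nul(C+C^*)\subseteq\nul(C)$, the hypothesis of \cite[Corollary 1]{MS2}
(Theorem \ref{th:general}).
\end{enumerate}
These results concern the stationary iteration with exact inner solves. We make
no claim about relaxed or Krylov-accelerated versions, or about variants that
use different shifts in the two half-steps.

We use the following notation. The spectrum and null space of $X$ are $\sigma(X)$
and $\nul(X)$, its Hermitian part is $H_X=\frac12(X+X^*)$, and $\norm{\cdot}$ is
the Euclidean norm. HPD means Hermitian positive definite. We call $X$ positive
definite (PD) or positive semidefinite (PSD) when $H_X$ is so. For Hermitian
matrices, $X\preceq Y$ means that $Y-X$ is PSD. The real part of $w$ is $\Re w$,
and $[x;y]$ is the column formed by stacking $x$ on $y$.

\section{Semi-convergence rate of the EPSS iteration method}

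We begin by recalling the method of \cite{MS1,MS2}. Write $A=A_P+A_S$,
$B=B_P+B_S$ and $C=C_P+C_S$ with $A_S$ and $C_S$ skew-Hermitian, and put
\[
\cP=\begin{bmatrix}A_P&B_P^*\\-B_P&C_P\end{bmatrix},\qquad
\cS=\begin{bmatrix}A_S&B_S^*\\-B_S&C_S\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}P_\alpha&0\\0&P_\beta\end{bmatrix},
\]
where $P_\alpha$ and $P_\beta$ are HPD. The EPSS iteration is
\begin{equation}\label{epss}
(\Sigma+\cP)u^{k+\frac12}=(\Sigma-\cS)u^k+b,\qquad
(\Sigma+\cS)u^{k+1}=(\Sigma-\cP)u^{k+\frac12}+b,
\end{equation}
and its iteration matrix is
$\Gamma=(\Sigma+\cS)^{-1}(\Sigma-\cP)(\Sigma+\cP)^{-1}(\Sigma-\cS)$.

\begin{definition}
The iteration \eqref{epss} is semi-convergent if $u^k$ tends to a solution of
\eqref{saddle} for every $u^0$. Its semi-convergence factor is
$\nu(\Gamma)=\max\{|\lambda|:\lambda\in\sigma(\Gamma),\ \lambda\ne1\}$.
\end{definition}

\begin{lemma}[\cite{BP}]\label{lem:bp}
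The iteration \eqref{epss} is semi-convergent if and only if $\nu(\Gamma)<1$ and
the eigenvalue $1$ of $\Gamma$, if present, is semisimple.
\end{lemma}

Replacing $\cP$ and $\cS$ by $\Sigma^{-1/2}\cP\Sigma^{-1/2}$ and
$\Sigma^{-1/2}\cS\Sigma^{-1/2}$, and $\Sigma$ by $I$, preserves the block
structure and changes $\Gamma$ by a similarity. We call the result the
\emph{normalized} problem and keep the letters $A,B,C$ for its blocks.

\begin{lemma}\label{lem:eig}
We have $\nu(\Gamma)\le1$, and \eqref{epss} is semi-convergent if and only if
$\nu(\Gamma)<1$. A number $\lambda\ne1$ is an eigenvalue of $\Gamma$ if and only
if there is $v\ne0$ with
\begin{equation}\label{pencil}
(\Sigma+\cS\Sigma^{-1}\cP)v=w\cA v,\qquad w=\frac{1+\lambda}{1-\lambda}.
\end{equation}
If $\Sigma=I$, every such $v$ satisfies
\begin{equation}\label{energy}
(1-|\lambda|^2)\norm{(I+\cP)v}^2=4\Re(v^*\cA v).
\end{equation}
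\end{lemma}

\begin{proof}
We may assume $\Sigma=I$. Then
$(I-\cS)\Gamma(I-\cS)^{-1}=U(I-\cP)(I+\cP)^{-1}$, where $U=(I+\cS)^{-1}(I-\cS)$
is unitary. For all $v$,
\[
\norm{(I+\cP)v}^2-\norm{(I-\cP)v}^2=4\Re(v^*\cA v)\ge0 .
\]
Hence $\Gamma$ is similar to a contraction. So $\nu(\Gamma)\le1$ and the
eigenvalue $1$ is semisimple, and Lemma \ref{lem:bp} gives the first assertion.
Writing an eigenvector of the contraction as $(I+\cP)v$, we get
$U(I-\cP)v=\lambda(I+\cP)v$. Taking norms gives \eqref{energy}. Multiplying by
$I+\cS$ gives the equivalent equation $(1-\lambda)(I+\cS\cP)v=(1+\lambda)\cA v$.
\end{proof}

Given HPD matrices $Q_1,Q_2$ and numbers $\alpha,\beta>0$ and
$\theta\in\mathbb{C}$, we write EPSS$(\theta)$ for the method with
\begin{equation}\label{family}
A_S=0,\quad C_S=0,\quad B_S=\theta B,\quad B_P=(1-\theta)B,\quad
P_\alpha=\alpha Q_1,\quad P_\beta=\beta Q_2 .
\end{equation}
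The value $\theta=1$ gives the methods of DPSS type, which for Hermitian $A$ and
$C$ include HSS and AHSS. The value $\theta=0$ gives the methods of
shift-splitting type, including SEPSS when $C=0$. Put $c=\bar\theta(\theta-1)$.
For the normalized problem and $v=[x;y]$, equation \eqref{pencil} reads
\begin{align}
(I+cB^*B)x+\bar\theta B^*Cy&=w(Ax+B^*y),\label{row1}\\
(I+\bar cBB^*)y-\theta BAx&=w(Cy-Bx).\label{row2}
\end{align}
The first theorem explains why this is the natural family to optimize.

\begin{theorem}\label{th:class}
Let $A$ be PD, $C=0$, $A_S=0$, $C_S=0$ and $\operatorname{rank}B\ge2$. The EPSS
method is semi-convergent for all HPD matrices $P_\alpha$ and $P_\beta$ if and
only if $B_S=\theta B$ for some $\theta\in\mathbb{C}\setminus(0,1)$.
\end{theorem}

\begin{proof}
Let $B_S=\theta B$, normalize, and suppose that $\lambda\ne1$ is an eigenvalue of
modulus one. By \eqref{energy}, $x=0$. Then \eqref{row2} gives
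$(I+\bar cBB^*)y=0$ with $y\ne0$. Therefore $c=|\theta|^2-\bar\theta$ is real and
negative, which means $\theta\in(0,1)$. This proves sufficiency.

For necessity, we first show that no vectors $x,y$ satisfy
\begin{equation}\label{pair}
x^*B_P^*y>0\quad\text{and}\quad x^*B_S^*y>0 .
\end{equation}
If $p^*q>0$, the HPD matrix $I-pp^*/(p^*p)+qq^*/(p^*q)$ maps $p$ to $q$. Under
\eqref{pair} we could therefore choose HPD shifts with $P_\alpha x=B_P^*y$ and
$P_\beta y=B_Sx$. Then $(\Sigma+\cS\Sigma^{-1}\cP)[0;y]=0$, so
$-1\in\sigma(\Gamma)$, a contradiction.

It follows that $B_P^*y$ and $B_S^*y$ are linearly dependent for every $y$. Thus
$B_S^*y=\zeta(y)B^*y$ for a scalar $\zeta(y)$ whenever $B^*y\ne0$. If $B^*y_1$
and $B^*y_2$ are independent, linearity gives
$\zeta(y_1)=\zeta(y_1+y_2)=\zeta(y_2)$. For a fixed $y_1$ with $B^*y_1\neq0$,
such vectors $y_2$ are dense because $\operatorname{rank}B\ge2$. Hence
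$B_S=\theta B$ for some $\theta$. Finally $\theta\notin(0,1)$, since otherwise
any $x=B^*y\ne0$ satisfies \eqref{pair}.
\end{proof}

We now turn to the rate, first for Hermitian $A$ and $C=0$.

\begin{definition}\label{def:class}
For $\chi,\kappa\ge1$, let $\mathcal K(\chi,\kappa)$ be the class of all data
$(A,B,Q_1,Q_2)$, of any size, with $A,Q_1,Q_2$ HPD, $C=0$ and
\[
\sigma(Q_1^{-1}A)\subseteq[1/\chi,1],\qquad
\sigma(Q_2^{-1}BQ_1^{-1}B^*)\subseteq\{0\}\cup[1,\kappa].
\]
Let $\hat\nu=\hat\nu(\alpha,\beta,\theta)$ be the supremum of $\nu(\Gamma)$ for
EPSS$(\theta)$ over this class, and let
$\hat\omega=(1+\hat\nu)/(1-\hat\nu)\in[1,\infty]$.
\end{definition}

The endpoints equal to $1$ only fix the scaling of $Q_1$ and $Q_2$. Since
$1-\hat\nu=2/(\hat\omega+1)$, the number $\hat\omega$ measures the asymptotic
iteration count. We use the abbreviations
\begin{gather*}
a_2=\frac1\alpha,\quad a_1=\frac{a_2}{\chi},\quad t_1=\frac1{\alpha\beta},\quad
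t_2=\kappa t_1,\quad r=|1-\theta|^2,\quad s=|\theta|^2,\\
\phi(t)=\frac{t}{1+st},\qquad \psi(t)=\frac{|1+ct|^2}{1+st}.
\end{gather*}
From $|c|^2=rs$ and $1+2\Re c=r+s$ we get $\phi(t)+\psi(t)=1+rt$. The normalized
problems of the class are those with $\sigma(A)\subseteq[a_1,a_2]$ and
$\sigma(B^*B)\subseteq\{0\}\cup[t_1,t_2]$.

The next lemma describes $\hat\omega$ exactly, although $A$ and $B^*B$ need not
commute. The idea of passing to a quadratic eigenvalue problem and treating real
and nonreal eigenvalues separately was used for HSS by Simoncini and Benzi
\cite{SB}.

\begin{lemma}\label{lem:exact}
Let $\omega>1$ and $\mu=\frac12(\omega+\omega^{-1})$. Then $\hat\omega\le\omega$
if and only if, for all $t\in[t_1,t_2]$,
\[
{\rm(a)}\ a_2\le\omega,\quad
{\rm(b)}\ 1+rt_2\le\mu a_1,\quad
{\rm(c)}\ \omega\phi(t)+\frac{\psi(t)}\omega\ge a_2,\quad
{\rm(d)}\ \frac{\phi(t)}\omega+\omega\psi(t)\ge a_2 .
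\]
\end{lemma}

\begin{proof}
Note that $\big(\frac{\omega-1}{\omega+1}\big)^2=\frac{\mu-1}{\mu+1}$. So
$|\lambda|\le\frac{\omega-1}{\omega+1}$ holds exactly when $w$ lies in the disc
$D=\{w:|w|^2+1\le2\mu\Re w\}$, whose real diameter is $[1/\omega,\omega]$.

\emph{Necessity.} Take the normalized problem with $A=aI_2$ and
$B=\operatorname{diag}(\sqrt t,0)$, where $a\in\{a_1,a_2\}$ and
$t\in[t_1,t_2]$. Equations \eqref{row1}--\eqref{row2} decouple. The second
components give $w=1/a$, and $1/a_2\in D$ implies (a). The first components have
a nonzero solution when
\[
\phi(t)w^2-aw+\psi(t)=0 .
\]
Neither root equals $-1$, so both correspond to eigenvalues and lie in $D$. The
quadratic is therefore nonnegative at $\omega$ and at $1/\omega$. For $a=a_2$
this is (c) and (d). The product of the two eigenvalues is $(1+rt-a)/(1+rt+a)$,
and it is at most $(\mu-1)/(\mu+1)$. For $a=a_1$ and $t=t_2$ this is (b).

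\emph{Sufficiency.} By (b), $a_2\ge a_1\ge(\phi+\psi)/\mu$ on $[t_1,t_2]$.
Inserting this in (c) and (d) and simplifying gives
\begin{equation}\label{ratio}
\omega^{-2}\le\psi(t)/\phi(t)\le\omega^2,\qquad t\in[t_1,t_2].
\end{equation}
In particular $1+ct\ne0$ on $[t_1,t_2]$. Take a normalized problem of the class
and a solution $[x;y]\ne0$ of \eqref{row1}--\eqref{row2}. The matrix
$I+\bar cBB^*$ is nonsingular, so \eqref{row2} shows that $x\ne0$. We scale so
that $\norm x=1$.

Put $T=B^*B$. Multiply \eqref{row2} by $wB^*$ and substitute
$wB^*y=(I+cT)x-wAx$ from \eqref{row1}. Since $\bar c+\theta=s$, we obtain
\[
(I+\bar cT)(I+cT)x-w(I+sT)Ax+w^2Tx=0,
\]
and therefore
\begin{equation}\label{qep}
\big(w^2\phi(T)-wA+\psi(T)\big)x=0 .
\end{equation}
Hence $\phi_0w^2-a_0w+\psi_0=0$, where $\phi_0=x^*\phi(T)x\ge0$,
$a_0=x^*Ax\ge a_1$ and $\psi_0=x^*\psi(T)x>0$.

If $w$ is not real, then $\phi_0>0$, $|w|^2=\psi_0/\phi_0$ and
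$2\Re w=a_0/\phi_0$. By (b) we have $\phi_0+\psi_0\le1+rt_2\le\mu a_0$, so
$w\in D$.

If $w$ is real, then $w>0$, and $Zx=0$ for the Hermitian matrix
$Z=w\phi(T)+\psi(T)/w-A$. Suppose that $w\notin[1/\omega,\omega]$. For
$t\in[t_1,t_2]$, the strictly convex function $w\mapsto w\phi(t)+\psi(t)/w$ has
its minimum in $[1/\omega,\omega]$ by \eqref{ratio}. So (c) and (d) give
$w\phi(t)+\psi(t)/w>a_2$. At $t=0$ this function equals $1/w$.

If $w<1/\omega$, then $1/w>a_2$ by (a). Thus $Z$ is HPD, contradicting $Zx=0$.
If $w>\omega$, then $1/w<1/\mu\le a_1$ by (b). The form of $Z$ is then positive
definite on the range of $T$ and negative definite on $\nul(T)$. Writing
$x=x_++x_-$ with $x_+$ in the range and $x_-$ in the null space, we get
\[
0=\Re\big((x_+-x_-)^*Zx\big)=x_+^*Zx_+-x_-^*Zx_->0,
\]
again a contradiction. Hence $w\in D$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\chi,\kappa\ge1$ and
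\[
z=\Big(\frac{27}{32}\,\chi(2\chi-1)^2\kappa\Big)^{1/3}.
\]
The following statements hold for EPSS$(\theta)$ on the class
$\mathcal K(\chi,\kappa)$.
\begin{enumerate}
\item Put $L=3\chi-\frac32$ and $e=\frac{L}{4(z+L)}$. The parameters
\begin{equation}\label{param}
\theta=\frac1{1-e},\qquad \alpha=\frac{\sqrt{z+2L+1}}{1+L},\qquad
\beta=\frac{\theta^2z}{\alpha L}
\end{equation}
give $\hat\omega^2\le z+6\chi-2$.
\item For all $\alpha,\beta>0$ and $\theta\in\mathbb C$ we have
$\hat\omega^2\ge z-3\chi-2$.
\item For all $\alpha,\beta>0$ we have $\hat\omega^2\ge(2\chi-1)\sqrt\kappa$ if
$\theta=1$, and $\hat\omega^2\ge2\chi\kappa$ if $\theta=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any $\omega>1$ and any parameters, set
\[
\Omega=\omega^2-1,\qquad L=a_2\omega-1,\qquad q=rt_2,\qquad
L_0=2\chi\,\frac{\Omega+1}{\Omega+2}-1 .
\]
Since $\phi+\psi=1+rt$, the conditions of Lemma \ref{lem:exact} become
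\[
{\rm(a)}\ L\le\Omega,\quad
{\rm(b)}\ q\le\frac{L-L_0}{1+L_0},\quad
{\rm(c)}\ \Omega\phi(t)+rt\ge L,\quad
{\rm(d)}\ \Omega\psi(t)+rt\ge L .
\]

\emph{Part 1.} Take $\omega^2=z+6\chi-2$. With \eqref{param} the two meanings of
$L$ agree and $\Omega=z+2L$, so (a) holds. We have $0<e<\frac14$, $r=e^2s$,
$c=es$, $st_1=L/z$ and $z^3=\frac38\chi L^2\kappa$. Therefore
\begin{equation}\label{qbound}
q=\frac{e^2\kappa L}{z}\le\frac{\kappa L^3}{16z^3}=\frac{L}{6\chi}
=\frac{1+L}{2\chi}-1 .
\end{equation}
This gives (b), because $1+L_0\le2\chi$. For $\tau=st\ge L/z$ we have
\[
\phi(t)=(1-e)^2\frac{\tau}{1+\tau}\ge4e(1-e)^2,\qquad
\psi(t)=\frac{\big((1-e)+e(1+\tau)\big)^2}{1+\tau}\ge4e(1-e).
\]
Moreover $4e\Omega=(1+4e)L$ and $(1+4e)(1-e)^2\ge1+2e-8e^2\ge1$. Hence
$\Omega\phi(t)\ge L$ and $\Omega\psi(t)\ge L$, which gives (c) and (d). So
$\hat\omega\le\omega$.

\emph{Estimates for Parts 2 and 3.} We may assume $\hat\omega<\infty$. Let
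$\omega>\hat\omega$, so that (a)--(d) hold, and put $\xi=2\chi-1$. From $q\ge0$,
(a) and (b),
\begin{equation}\label{Lrange}
0<\frac{\xi\Omega}{\Omega+2}\le L_0\le L\le\Omega .
\end{equation}
By (b) and then (a),
$1+q\le\frac1{2\chi}\big(1+L+\frac{1+L}{1+\Omega}\big)\le\frac{L+2}{2\chi}$.
Also, (c) at $t_1$ and $\phi(t_1)\le t_1$ give $L\le(\Omega+r)t_1$. Thus
\begin{equation}\label{basic}
q\le\frac{L}{2\chi},\qquad \kappa L\le\Omega t_2+q .
\end{equation}

\emph{Part 2.} Choose $\omega$ so that $\Omega=\hat\omega^2\ge1$. It suffices to
prove
\begin{equation}\label{goal}
z^3\le(\Omega+2)^3+9\chi(\Omega+2)^2,
\end{equation}
since the right-hand side is at most $(\Omega+2+3\chi)^3$.

First let $\sqrt r\ge L/(4\Omega+2)$. By \eqref{basic} and $L\le\Omega$,
\[
\kappa\le\frac qL\Big(\frac\Omega r+1\Big)
\le\frac{q}{L^3}\big(\Omega(4\Omega+2)^2+\Omega^2\big).
\]
The maximum of $(L-L_0)/L^3$ over $L>0$ is $4/(27L_0^2)$. So (b) and
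\eqref{Lrange} give
\[
\frac q{L^3}\le\frac{4}{27L_0^2(1+L_0)}
\le\frac{2(\Omega+2)^3}{27\chi\xi^2\,\Omega^2(\Omega+1)} .
\]
Combining these inequalities and using $\Omega\ge1$, we find
\[
z^3\le(\Omega+2)^3\Big(1+\frac{\Omega+4}{16\Omega(\Omega+1)}\Big)
\le(\Omega+2)^3+(\Omega+2)^2,
\]
which implies \eqref{goal}.

Now let $\sqrt r<L/(4\Omega+2)$. Then $\sqrt r<\frac14$, and $\sqrt s>\frac34$
because $\sqrt r+\sqrt s\ge1$. Put $t_*=1/|c|=(rs)^{-1/2}$, with $t_*=\infty$ if
$r=0$. There are three possibilities.
\begin{itemize}
\item Let $t_1\le t_*\le t_2$. We have
$\psi(t_*)\le4\sqrt r/(\sqrt r+\sqrt s)\le4\sqrt r$ and
$rt_*=\sqrt{r/s}\le2\sqrt r$. Then (d) gives $L\le(4\Omega+2)\sqrt r$, which is
excluded.
\item Let $t_*<t_1$. Then $|1+ct_1|\le2|c|t_1$, so $\psi(t_1)\le4rt_1$, and (d)
gives $\kappa L\le(4\Omega+1)q$. By \eqref{basic},
$\kappa\le(4\Omega+1)/(2\chi)\le4(\Omega+2)/\xi$. Since $\xi\le\Omega+2$ by
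\eqref{Lrange}, we get $\kappa\le4(\Omega+2)^2/\xi^2$.
\item Let $t_*>t_2$. Then $\psi(t_2)\le4/(st_2)$ and
$q\le\sqrt{r/s}\le\frac29L$. So (d) gives $t_2\le\frac{64}{7}\Omega/L$. By
\eqref{basic} and \eqref{Lrange},
\[
\kappa\le\frac{64}{7}\frac{\Omega^2}{L^2}+\frac29\le10\frac{\Omega^2}{L^2}
\le\frac{10(\Omega+2)^2}{\xi^2}.
\]
\end{itemize}
In the last two cases
$z^3\le\frac{270}{32}\chi(\Omega+2)^2\le9\chi(\Omega+2)^2$, and \eqref{goal}
follows.

\emph{Part 3.} If $\theta=1$, then $r=c=0$ and $s=1$. Condition (c) at $t_1$
gives $1/t_1\le\Omega/L-1$, and (d) at $t_2$ gives $t_2\le\Omega/L-1$. By
\eqref{Lrange},
\[
\sqrt\kappa\le\frac\Omega L-1\le\frac{\Omega+2}{\xi}-1\le\frac{\omega^2}{\xi}.
\]
If $\theta=0$, then $q=t_2$, and \eqref{basic} gives
$\kappa\le\omega^2/(2\chi)$. In both cases we let $\omega$ decrease to
$\hat\omega$.
\end{proof}

\begin{corollary}\label{cor}
On the class $\mathcal K(\chi,\kappa)$, as $\kappa\to\infty$ and uniformly in
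$\chi\ge1$,
\[
\inf_{\alpha,\beta>0,\ \theta\in\mathbb C}\hat\nu(\alpha,\beta,\theta)
=1-2\Big(\frac{32}{27\chi(2\chi-1)^2\kappa}\Big)^{1/6}
\big(1+O(\kappa^{-1/6})\big).
\]
The same expansion holds for $\hat\nu$ at the parameters \eqref{param}.
\end{corollary}

\begin{proof}
We have $z\ge(27/32)^{1/3}\chi\kappa^{1/3}$. By Parts 1 and 2, both the infimum
of $\hat\omega$ and its value at \eqref{param} are
$\sqrt z\,(1+O(\kappa^{-1/3}))$. Now use $1-\hat\nu=2/(\hat\omega+1)$.
\end{proof}

For $\chi=1$ and $\theta=1$, the bound in Part 3 is the AHSS optimum
\eqref{ahss}. The source of the gain can be read from condition (d). For
$\theta=1$ the function $\psi$ decays like $1/t$, so the large singular values
of $B$ push an eigenvalue towards $-1$. For $\theta>1$ it is bounded below by
$4(\theta-1)/\theta^2$.

The reduction \eqref{qep} needs $C=0$, and our use of it needs $A=A^*$. For the
generalized problem we estimate the eigenvectors directly.

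\begin{theorem}\label{th:general}
Let $A$ be PD and $C$ be PSD. Let $Q_1$ and $Q$ be HPD, put $Q_2=Q+H_C$, and
suppose that for some $\chi,\kappa\ge1$,
\begin{gather}
A^*Q_1^{-1}A\preceq H_A,\qquad Q_1\preceq\chi H_A,\qquad
C^*Q_2^{-1}C\preceq\chi H_C,\label{hyp1}\\
\sigma\big(Q^{-1}(H_C+BQ_1^{-1}B^*)\big)\subseteq\{0\}\cup[1,\kappa].\label{hyp2}
\end{gather}
Then EPSS$(\theta)$ with $\theta=1+\kappa^{-1/3}$,
$\alpha=\kappa^{1/6}\chi^{-1/2}$ and $\beta=\kappa^{1/6}\chi^{1/2}$ is
semi-convergent, and
\[
\nu(\Gamma)\le1-\frac{1}{120\,\chi^{1/2}\kappa^{1/6}} .
\]
\end{theorem}

\begin{proof}
Put $\varepsilon=\kappa^{-1/6}$ and $\delta=\varepsilon/\sqrt\chi$, so that
$1/\alpha=\chi\delta$, $1/\beta=\delta$ and $1/(\alpha\beta)=\varepsilon^2$. Let
$G=H_C+BQ_1^{-1}B^*$. The matrix $H_C$ vanishes on $\nul(G)$, so a vector $y$
that is $Q_2$-orthogonal to $\nul(G)$ is also $Q$-orthogonal to it. By
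\eqref{hyp2}, such a vector satisfies $y^*Qy\le y^*Gy$, and hence
$y^*Q_2y\le2y^*Gy$. We also have $H_C\preceq Q_2$ and
$BQ_1^{-1}B^*\preceq\kappa Q_2$.

We pass to the normalized problem. Define the seminorm
$|y|_C=(y^*H_Cy/\delta)^{1/2}$ and the space $\mathcal N=\nul(B^*)\cap\nul(H_C)$.
The facts above and \eqref{hyp1} become
\begin{gather}
H_A\succeq\delta I,\quad A^*A\preceq\chi\delta H_A,\quad
C^*C\preceq\chi\delta H_C,\quad |y|_C\le\norm y,\quad
\norm B\le\varepsilon^{-2},\label{norm1}\\
\norm y^2\le2\big(\varepsilon^{-2}\norm{B^*y}^2+|y|_C^2\big)
\quad\text{for all }y\perp\mathcal N.\label{norm2}
\end{gather}
Let $\lambda\ne1$ be an eigenvalue of $\Gamma$, and let $v=[x;y]$ be a unit
solution of \eqref{pencil}. If $y'\in\mathcal N$, then $Cy'=0$ by \eqref{norm1},
so $C^*y'=0$. Thus both $\cA^*$ and $\cS^*$ annihilate $[0;y']$, and
\eqref{pencil} shows that $y\perp\mathcal N$. Define $\eta\ge0$ by
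$\Re(v^*\cA v)=x^*H_Ax+y^*H_Cy=\delta\eta^2$. By \eqref{norm1},
\begin{equation}\label{small}
\norm x\le\eta,\qquad |y|_C\le\eta,\qquad
\norm{Ax}^2+\norm{Cy}^2\le\varepsilon^2\eta^2 .
\end{equation}

We claim that $\eta\ge\frac1{10}$. Here $c=\theta\varepsilon^2$ and
$1<\theta\le2$. Put $E_1=(I+cB^*B)^{-1}$, $E_2=(I+cBB^*)^{-1}$ and
$F=BE_1=E_2B$. Then $\norm{E_1}\le1$, $\norm{E_2}\le1$ and
$\theta\norm F\le\theta/(2\sqrt c)\le1/\varepsilon$. Equations
\eqref{row1}--\eqref{row2} take the form
\[
wF^*y=x+\theta F^*Cy-wE_1Ax,\qquad y=\theta FAx+wE_2Cy-wFx .
\]
Let $W=\varepsilon|w|$ and $f=\norm{F^*y}/\varepsilon$. Take norms in the first
equation and multiply the second by $y^*$. With \eqref{small} we get
\begin{equation}\label{two}
Wf\le(2+W)\eta,\qquad \norm y^2\le(1+W)\eta+Wf\eta .
\end{equation}
If $W\le4$, then $1=\norm x^2+\norm y^2\le5\eta+7\eta^2$, and the claim follows.

If $W>4$, then $f\le\frac32\eta$ by \eqref{two}. Let
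$R=\varepsilon^{-1}(BB^*)^{1/2}$ and $y_0=(I+2R)^{-1}y$. Since $R$ vanishes on
$\mathcal N$, we have $y_0\perp\mathcal N$. Each eigenvalue $d$ of $(BB^*)^{1/2}$
lies in $[0,\varepsilon^{-2}]$, so $cd^2\le\theta d\le2d/\varepsilon$ and
$d/(1+2d/\varepsilon)\le d/(1+cd^2)$. Therefore
\[
\varepsilon^{-1}\norm{B^*y_0}=\norm{Ry_0}\le f\le\tfrac32\eta,\qquad
\norm{y-y_0}=2\norm{Ry_0}\le3\eta .
\]
It follows that $|y_0|_C\le|y|_C+\norm{y-y_0}\le4\eta$. Applying \eqref{norm2} to
$y_0$ gives $\norm{y_0}^2\le\frac{73}2\eta^2$. Hence
$1\le\eta^2+(\sqrt{73/2}+3)^2\eta^2\le100\eta^2$, which proves the claim.

Finally, $\cP v=[Ax;Cy]+Kv$, where $K$ is skew-Hermitian and
$\norm K=\varepsilon^2\norm B\le1$. So $\norm{(I+\cP)v}\le\sqrt2+\eta$, and
\eqref{energy} yields
\[
1-|\lambda|^2\ge\frac{4\delta\eta^2}{(\sqrt2+\eta)^2}
\ge\frac{4\delta}{(10\sqrt2+1)^2}\ge\frac{\delta}{60}.
\]
Thus $|\lambda|\le1-\delta/120$, and Lemma \ref{lem:eig} gives
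semi-convergence.
\end{proof}

Three cases show the scope of the hypotheses \eqref{hyp1}--\eqref{hyp2}.
\begin{enumerate}
\item If $\nul(C+C^*)\subseteq\nul(C)$, they can be met with positive multiples
of any given HPD matrices $Q_1$ and $Q$. One scales $Q_1$ up, then scales $Q$
down, and then takes $\chi$ and $\kappa$ large enough.
\item If $C$ is Hermitian, then $C\preceq Q_2$, and the last condition in
\eqref{hyp1} holds automatically.
\item If $A$ is Hermitian and $C=0$, they define the class
$\mathcal K(\chi,\kappa)$. By Corollary \ref{cor}, the order
$\chi^{-1/2}\kappa^{-1/6}$ cannot be improved within the family \eqref{family}.
\end{enumerate}

We close this section with the implementation for Hermitian $A$, $C=0$ and real
$\theta$. It is based on the identity
$u^{k+1}=u^k+2(\Sigma+\cS)^{-1}\Sigma(\Sigma+\cP)^{-1}(b-\cA u^k)$ and the
matrices
\[
N_1=P_\beta+(1-\theta)^2B(P_\alpha+A)^{-1}B^*,\qquad
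N_2=P_\beta+\theta^2BP_\alpha^{-1}B^* .
\]

\noindent{\bf Algorithm 1.} One step of EPSS$(\theta)$.
\begin{enumerate}\itemsep0pt
\item Set $[r_1;r_2]=b-\cA u^k$.
\item Solve $N_1p_2=r_2+(1-\theta)B(P_\alpha+A)^{-1}r_1$.
\item Solve $(P_\alpha+A)p_1=r_1-(1-\theta)B^*p_2$.
\item Solve $N_2d_2=P_\beta p_2+\theta Bp_1$ and set
$d_1=p_1-\theta P_\alpha^{-1}B^*d_2$.
\item Set $u^{k+1}=u^k+2[d_1;d_2]$.
\end{enumerate}

Compared with $\theta=1$, the only new kind of system is the one with $N_1$. For
the parameters \eqref{param}, inequality \eqref{qbound} gives $q<\frac12$, so
$P_\beta\preceq N_1\preceq\frac32P_\beta$ for all $\chi$ and $\kappa$. Thus
$P_\beta$ is a uniformly good preconditioner for $N_1$. The matrix $N_2$ has the
same form as in AHSS. However, for $\chi=1$ the eigenvalues of
$P_\beta^{-1}N_2$ range from $1$ up to order $\kappa^{2/3}$, against
$\kappa^{1/2}$ for optimal AHSS. The saving in steps is therefore most useful
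when $N_2$ is factorized once, as the subsystems are in \cite{MS2}.

\section{Numerical examples}

The numbers in this section are evaluations of the bounds proved above, not
results of computer experiments. We take $Q_1=A$ and $C=0$, so that $\chi=1$.

Suppose that $\nul(B)\ne\{0\}$ and that both $1$ and $\kappa$ are eigenvalues of
$Q_2^{-1}BA^{-1}B^*$. A singular value decomposition then decouples the
normalized problem. The resulting blocks include those used for $t=t_1$ and
$t=t_2$ in the necessity part of Lemma \ref{lem:exact}, as well as the block
giving $w=1/a$. The proof of Part 3 of Theorem \ref{th:main} uses only these
blocks. Its lower bounds therefore hold for each such problem, and not only in
the worst case.

Table \ref{tab} compares the bounds. For $\kappa=10^8$, an error reduction by
$10^9$ at the asymptotic rate takes about $1036$ steps of optimal AHSS, and at
most about $218$ steps with the parameters \eqref{param}.

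\begin{table}[ht]
\centering
\caption{Bounds on $\hat\nu$ from Theorem \ref{th:main} for $\chi=1$, rounded to
four decimals.}\label{tab}
\smallskip
\begin{tabular}{|l|l|cccc|}
\hline
Method & Bound & $\kappa=10^2$ & $10^4$ & $10^6$ & $10^8$\\
\hline
$\theta=0$ (GSS), any $\alpha,\beta$ & lower & 0.8679 & 0.9860 & 0.9986 & 0.9999\\
$\theta=1$ (AHSS), any $\alpha,\beta$ & lower & 0.5195 & 0.8182 & 0.9387 & 0.9802\\
parameters \eqref{param} & upper & 0.4866 & 0.6630 & 0.8169 & 0.9092\\
any $\alpha,\beta,\theta$ & lower & 0 & 0.5934 & 0.8088 & 0.9084\\
\hline
\end{tabular}
\end{table}

As a singular example, take the Neumann problem for the Poisson equation on the
unit square in div-grad form, on a staggered grid of $N\times N$ cells with
$h=1/N$. After scaling, $A=I$, $C=0$, and $B$ is the vertex--edge incidence
matrix of the $N\times N$ grid graph. The eigenvalues of $BB^*$ are
\[
4\sin^2\frac{i\pi h}{2}+4\sin^2\frac{j\pi h}{2},\qquad 0\le i,j<N .
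\]
With $Q_1=I$ and $Q_2=4\sin^2(\pi h/2)I$ we have $\kappa=2\cot^2(\pi h/2)$. For
all scalar shifts, the gap $1-\nu(\Gamma)$ is then $O(h)$ for $\theta=0$ and
$O(h^{1/2})$ for $\theta=1$. The latter agrees with \cite{BGG}. With the
parameters \eqref{param}, the gap is at least a positive constant times
$h^{1/3}$.

\section{Conclusion}

The freedom to split the constraint block in the EPSS method changes the order
of its semi-convergence rate. For Hermitian $A$ and $C=0$, taking $B_S=\theta B$
with $\theta$ slightly above $1$ replaces the fourth root of $\kappa$ in the
optimal AHSS rate by a sixth root. The parameters \eqref{param} are
asymptotically optimal in the worst case within the family \eqref{family},
including the leading constant. The same order holds for singular generalized
saddle point problems with $\nul(C+C^*)\subseteq\nul(C)$. Our lower bounds do not
cover nonzero $A_S$ or $C_S$, or splittings of $B$ that are not proportional.

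\end{document}
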